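# A SHORT PROOF OF THE GVOZDENOVIĆ–LAURENT THEOREM ON THE OPERATOR Ψ

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph parameter $\beta$ and a graph $G$ on $n$ nodes, let $\Psi_\beta(G)$ be the least $l$ with $\beta(K_l\Box G)=n$. Gvozdenović and Laurent proved that $\Psi$ sends the clique cover number and its fractional version to the clique number, the theta number $\vartheta$ to $\lceil\overline\vartheta\rceil$, and Schrijver's number $\vartheta'$ to $\lceil\overline{\vartheta^+}\rceil$, where $\vartheta^+$ is Szegedy's number. We give a short proof from the standard programs defining these parameters. Earlier proofs of the semidefinite cases work out the structure of an optimal matrix for the product graph. We replace this analysis by one explicit family of vectors, modelled on a clique cover. No symmetry reduction, block-diagonalization or study of an equality case is needed.

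**Key words.** chromatic number, theta number, Cartesian product, semidefinite programming

**AMS subject classifications.** 05C15, 90C22, 90C27

## 1. Introduction

Let $G$ be a graph on $n$ nodes and let $G_l:=K_l\Box G$ be its Cartesian product with $K_l$. The $l$-colorings of $G$ correspond to the stable sets of size $n$ in $G_l$. Hence an upper bound $\beta$ on the stability number certifies $\chi(G)>l$ whenever $\beta(G_l)<n$. Gvozdenović and Laurent [6, 7] introduced the resulting lower bound $\Psi_\beta(G)$ on $\chi(G)$, the least $l$ with $\beta(G_l)=n$. They proved [6, Theorem 2.3] that $\Psi_\beta=\lceil\gamma\rceil$ for each of the pairs

$$(\beta,\gamma)=(\overline\chi,\omega),\quad(\overline{\chi^*},\omega),\quad(\vartheta,\overline\vartheta),\quad(\vartheta',\overline{\vartheta^+}).\tag{1.1}$$

(The definitions are in Section 2.1.)

The main step is to show, for the last two pairs, that $\beta(G_l)=n$ forces $l\ge\gamma(G)$. In [6] an optimal matrix for $G_l$ is averaged over the permutations of the colors and block-diagonalized. One block is identified through the equality case of $\langle\mathbf J,A\rangle\le n\operatorname{Tr}(A)$ for $A\succeq0$, and the other is rescaled to a solution for $\gamma(G)$.

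A second proof is obtained by combining Roberson [11, Theorem 6.1] with the results of Cubitt et al. [3] on relaxed homomorphisms (for $\vartheta$, see [3, Theorem 6]). It avoids the averaging. It still contracts an optimal matrix to order $n$ and settles the same equality case, and then uses a second, weighted contraction to get a solution for $\gamma(G)$. The recent work [1, 2] on $\vartheta(G_l)$ starts from the symmetry-reduced program of [7].

In this note we never examine an unknown matrix on $G_l$. For the clique cover number, [6] observes that a clique $C$ of $G$ gives a cover of $G_l$ by $l+n-|C|$ cliques. We show that this cover can be written with vectors, and that it then works when $C$ is replaced by an optimal solution of the semidefinite relaxation. So a single construction, (2.4) below, gives

$$\beta(G_l)\le l+n-\gamma(G)\tag{1.2}$$

for both semidefinite pairs, and the main step follows at once.

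This construction is our contribution, and the other ingredients are known. The arguments for $\overline\chi$ and $\overline{\chi^*}$ are those of [6]. For $l\ge\gamma(G)$, the matrix we use to bound $\beta(G_l)$ from below is, up to scaling, the one in [6] and [3]. It comes from a tensor product of vector colorings, as in Godsil et al. [5]. For $\beta=\vartheta$, the inequality (1.2) can also be deduced from Coutinho and Higino [2, Theorems 2.1 and 2.8]; that route uses the reduced program, weighted theta numbers and the antiblocker theorem for theta bodies.

**Contents of the paper.** Section 2.1 recalls the parameters and derives the theorem from a two-sided estimate for $\beta(G_l)$. Section 2.2 proves the estimate.

**Notation.** Graphs are finite and simple, with at least one node. We take $V(G)=\{1,\dots,n\}$. The nodes of $G_l$ are the pairs $pi$ with $1\le p\le l$ and $i\in V(G)$. Distinct nodes $pi,qj$ are adjacent if $i=j$, or if $p=q$ and $ij\in E(G)$. Fixing $p$ gives a *layer*, which is a copy of $G$. Fixing $i$ gives a *fiber*, which is a clique of size $l$. A *nonedge* of a graph $H$ is an edge of its complement $\overline H$, and $\overline\beta(H):=\beta(\overline H)$. We write $\mathbf I$ for the identity matrix, and $\mathbf J$ and $e$ for the all-ones matrix and vector. Thus $\langle\mathbf J,X\rangle$ is the sum of the entries of $X$.

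## 2. The Action of Ψ on the Classical Bounds

### 2.1. The parameters and the theorem

For a graph $H$, let $\omega(H)$ be the largest size of a clique and $\overline\chi(H)$ the least number of cliques covering $V(H)$. The other parameters in (1.1) are the following.

• The fractional clique cover number $\overline{\chi^*}(H)$ is the maximum of $e^Tx$ over the vectors $x\in\mathbb R_+^{V(H)}$ whose sum on each clique is at most $1$. Summing over the cliques of a cover gives $\overline{\chi^*}(H)\le\overline\chi(H)$.

• The theta number of Lovász [9] is

$$\vartheta(H)=\max\{\langle\mathbf J,X\rangle \mid X\succeq0,\ \operatorname{Tr}(X)=1,\ X_{uv}=0\text{ on edges}\}\tag{2.1}$$

$$\phantom{\vartheta(H)}=\min\{t \mid Z\succeq0,\ Z_{uu}=t-1\text{ for all }u,\ Z_{uv}=-1\text{ on nonedges}\}.\tag{2.2}$$

• For Schrijver's number $\vartheta'(H)$ [10, 12], add the entrywise condition $X\ge0$ to (2.1). Equivalently, require only $Z_{uv}\le-1$ on nonedges in (2.2).

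• For Szegedy's number $\vartheta^+(H)$ [13], require only $X_{uv}\le0$ on edges in (2.1). Equivalently, add the condition $Z_{uv}\ge-1$ for all $u,v$ to (2.2).

These are the standard dual pairs of programs, which also serve as the definitions in [6] (with the variable $U=Z/(t-1)$). We use both programs of each pair, and no other fact about the three numbers. Note that increasing diagonal entries of $Z$ preserves $Z\succeq0$.

**Definition 2.1** ([6]). *$\Psi_\beta(G)$ is the least integer $l\ge1$ such that $\beta(G_l)=n$.*

**Theorem 2.2** (Gvozdenović and Laurent [6]). *Every graph $G$ satisfies*

(a) $\Psi_{\overline{\chi^*}}(G)=\Psi_{\overline\chi}(G)=\omega(G)$,

(b) $\Psi_\vartheta(G)=\lceil\overline\vartheta(G)\rceil$,

(c) $\Psi_{\vartheta'}(G)=\lceil\overline{\vartheta^+}(G)\rceil$.

We prove it in the following quantitative form.

**Proposition 2.3.** *Let $(\beta,\gamma)$ be one of the pairs (1.1), let $G$ be a graph on $n$ nodes, and let $l\ge1$ be an integer. With $t:=\max\{l,\gamma(G)\}$,*

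$$\frac{nl}{t}\ \le\ \beta(G_l)\ \le\ n+l-t.\tag{2.3}$$

*Proof of Theorem 2.2.* If $l\ge\gamma(G)$, both bounds in (2.3) equal $n$. If $l<\gamma(G)$, the upper bound is less than $n$. Hence $\Psi_\beta(G)=\lceil\gamma(G)\rceil$. □

The complexity consequence drawn in [6] follows as well.

**Corollary 2.4** ([6]). *Any graph parameter $\beta$ with $\overline{\chi^*}\le\beta\le\overline\chi$ is NP-hard to compute.*

*Proof.* Such a parameter satisfies (2.3) with $\gamma=\omega$. So the values $\beta(G_1),\dots,\beta(G_n)$ determine $\omega(G)$, which is NP-hard to compute [4]. □

### 2.2. Proof of the estimate

We use Lovász's bound by orthogonal representations [9], written for vectors that need not have unit length. The version for $\vartheta'$ corresponds to the vector colorings of [8].

**Lemma 2.5.** *Let $h$ and $z_u$ $(u\in V(H))$ be vectors with $\|h-z_u\|^2=\|h\|^2-1$ for all $u$. If $z_u^Tz_v=0$ on all nonedges of $H$, then $\vartheta(H)\le\|h\|^2$. If $z_u^Tz_v\le0$ on all nonedges, then $\vartheta'(H)\le\|h\|^2$.*

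*Proof.* The hypothesis says that $h^Tz_u=(1+\|z_u\|^2)/2$, which is positive and at least $\|z_u\|$. So $w_u:=z_u/(h^Tz_u)$ satisfies $h^Tw_u=1$ and $\|w_u\|\le1$. Put $s:=\|h\|^2$ and

$$Z_{uv}:=s\,(w_u-h/s)^T(w_v-h/s)=s\,w_u^Tw_v-1.$$

Then $Z\succeq0$, $Z_{uu}\le s-1$, and $Z_{uv}=-1$ (resp., $\le-1$) on nonedges. Raising the diagonal to $s-1$ gives a solution of value $s$ to the minimization program. □

*Proof of Proposition 2.3.* Set $g:=\gamma(G)\ge1$. The upper bound in (2.3) is the smaller of $n$ and $l+n-g$.

*The clique cover numbers.* The $n$ fibers cover $G_l$. So do the $l$ copies of a maximum clique of $G$, together with the $n-g$ fibers over the remaining nodes. Every clique of $G_l$ lies in a layer or in a fiber, and hence has at most $t$ nodes. Thus $x=e/t$ is feasible for $\overline{\chi^*}(G_l)$, and

$$nl/t\le\overline{\chi^*}(G_l)\le\overline\chi(G_l)\le n+l-t.$$

We now treat $(\vartheta,\overline\vartheta)$, with the changes for $(\vartheta',\overline{\vartheta^+})$ in square brackets.

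*The upper bound.* Lemma 2.5, with $h=e\in\mathbb R^n$ and $z_{pi}$ the $i$-th standard basis vector, gives $\beta(G_l)\le n$.

Next let $Y$ be optimal in the maximization program for $\gamma(G)$, and write $gY$ as the Gram matrix of vectors $y_1,\dots,y_n$. Then $y_i^Ty_j=0$ [$\le0$] on the nonedges of $G$, and $\sum_i\|y_i\|^2=\|\sum_iy_i\|=g$. So $c:=\frac1g\sum_iy_i$ is a unit vector, and

$$\sum_i\|c-y_i\|^2=n-2g+g=n-g.$$

Define vectors with $l+n$ blocks, one for each layer and one for each fiber:

$$\begin{aligned}h&:=(\,c,\ \dots,\ c\ \mid\ c-y_1,\ \dots,\ c-y_n\,),\\ z_{pi}&:=(\,0,\dots,\underbrace{y_i}_{\text{block }p},\dots,0\ \mid\ 0,\dots,\underbrace{c-y_i}_{\text{block }l+i},\dots,0\,).\end{aligned}\tag{2.4}$$

Subtracting $z_{pi}$ from $h$ changes only two blocks, from $(c,\,c-y_i)$ to $(c-y_i,\,0)$. Therefore $\|h-z_{pi}\|^2=\|h\|^2-1$.

Let $pi,qj$ form a nonedge of $G_l$, so that $i\ne j$. If $p\ne q$, then $z_{pi}$ and $z_{qj}$ occupy disjoint blocks and are orthogonal. If $p=q$, then $ij$ is a nonedge of $G$ and $z_{pi}^Tz_{qj}=y_i^Ty_j=0$ [$\le0$]. By Lemma 2.5,

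$$\beta(G_l)\le\|h\|^2=l+n-g.$$

*The lower bound.* Raise the diagonal of an optimal solution of the minimization program for $\gamma(G)$ to $t-1$. This gives $Z\succeq0$ with $Z_{ii}=t-1$ and $Z_{ij}=-1$ on the edges of $G$ [and all entries at least $-1$]. If $t=1$, then $l=1$ and $Z=0$, so $G_l$ has no edges and $X=\mathbf J/n$ is feasible with value $n$. If $t>1$, set

$$X:=(t-1)\mathbf J_{nl}+(t\mathbf I_l-\mathbf J_l)\otimes Z,\qquad\text{that is,}\qquad X_{pi,qj}=\begin{cases}(t-1)(1+Z_{ij})&\text{if }p=q,\\ t-1-Z_{ij}&\text{if }p\ne q.\end{cases}$$

Both summands are positive semidefinite, since $t\ge l$. The entries of $X$ vanish on the edges of $G_l$ [and are all nonnegative, since $Z\succeq0$ gives $Z_{ij}\le t-1$]. Finally, $\operatorname{Tr}(X)=nl\,t(t-1)$ and $\langle\mathbf J,X\rangle\ge(t-1)(nl)^2$. So $X/\operatorname{Tr}(X)$ is feasible in the maximization program for $\beta(G_l)$, with value at least $nl/t$. □

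**Remark 2.6.** To see the clique cover in (2.4), take a clique $C$ of $G$ and the scalars $c=1$, $y_i=1$ for $i\in C$, and $y_i=0$ otherwise. Then $z_{pi}$ is the basis vector of layer $p$ if $i\in C$, and the basis vector of fiber $i$ if $i\notin C$. It thus records which clique covers the node $pi$. In general, the decomposition $c=y_i+(c-y_i)$ shares each node between its layer and its fiber.
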